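# Tight and Near-Tight Approximation Ratios for Tokenization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimization problem behind tokenization: choose $k$ tokens from a list of candidates so that the best segmentation of a corpus saves as many symbols as possible. The problem resembles maximum coverage, and it has been open whether it admits the same approximation ratio, $1-1/e$. The best previous guarantee we know of is $0.3287$. We show that sampling $k$ tokens from a linear program achieves $\frac12-\frac1{2e^2}\approx0.432$. We also prove that beating $\frac12-\frac1{4e^2}\approx0.466$ by any constant is NP-hard, even over a binary alphabet. Tokenization is therefore strictly harder to approximate than maximum coverage, unless $\mathsf P=\mathsf{NP}$. When no candidate occurs twice in one word, we determine the approximation threshold exactly: it is $1/2$.

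## 1 Introduction

Consider the first step in training a language model. A learner reads a corpus and selects a vocabulary of strings. An encoder then splits each word into as few vocabulary items and single characters as it can. A good vocabulary shortens the text and so lowers the cost of every later step.

For a fixed vocabulary, the best split is a shortest path. Selecting the vocabulary is harder because tokens interact in two ways. Two tokens may compress the same text, which makes one of them redundant. They may also overlap in a single character, which forces the encoder to give up one of them entirely. The first effect is familiar from maximum coverage, but the second is not.

Lim et al. (2025) formulated vocabulary selection from a candidate list, relaxed it to maximum coverage, and raised the question of its approximability. In their experiments with large vocabularies, their algorithm GreedTok reaches at least $0.9(1-1/e)\approx0.569$ of the optimum. The proven guarantees are much lower: $(1-1/e)/2\approx0.316$ for greedy coverage (Ion et al., 2026), and $0.3287$ for GreedTok (Baliga et al., 2026).

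We show that **the ratio $1-1/e$ is unattainable, and we locate the approximation threshold to within $0.034$ in general and exactly for repeat-free words.**

An instance consists of weighted words, a list of candidate tokens, and a budget $k$. The utility of a vocabulary is the length of the corpus minus the length of its best segmentation. A word is *repeat-free* if no candidate occurs in it twice.

Our algorithm solves a linear program and draws $k$ independent tokens from its solution. Its ratio is $\frac12-\frac1{2e^2}$ on all instances (Theorem 4.1) and tends to $\frac12$ on repeat-free ones (Theorem 4.2). The second ratio is optimal, and the first cannot be raised above $\frac12-\frac1{4e^2}$ (Theorem 4.3). The proofs have two main ingredients. One is an induction that rebalances the segmentation after each draw (Proposition 5.3). The other is an encoding that lets tokens overlap almost completely without revealing anything useful about one another (Lemma 6.1).

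## 2 Related Work

Zouhar et al. (2023) and Kozma and Voderholzer (2024) analyze the compression achieved by byte-pair encoding, where the vocabulary is built by merges. Direct vocabulary selection is NP-hard (Whittington et al., 2025; Lim et al., 2025). For the objective of minimizing the number of tokens, Kastreva et al. (2025) prove hardness over bounded alphabets, and Bastan et al. (2026) give bicriteria algorithms. The closest results for our objective are those of Ion et al. (2026) and Baliga et al. (2026). Ion et al. also show that the factor two lost in passing from coverage to utility is sharp. Tempus et al. (2026) build tokenizers by rounding a linear program, and our relaxation is of the same kind.

Our rounding analysis uses the duality between correlation gaps and contention resolution (Chekuri et al., 2014). Contention resolution for intervals was studied by Feldman et al. (2011). The left-to-right argument in Proposition 5.4 is the attenuation method of Alaei (2014), which Dickerson et al. (2018) applied to reusable resources. The constant $(1-e^{-2})/2$ also arises for matchings (Guruganesh and Lee, 2017). Those analyses rely on independent arrivals, whereas selecting one token here makes all its occurrences available at once.

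The outer layer of our reduction follows the approach of Feige (1998) to maximum coverage. Our encoding combines the inner-product extractor (Chor and Goldreich, 1988) with the dense model theorem (Green and Tao, 2008; Reingold et al., 2008; Gowers, 2010). We also use a random choice of scale to make neighboring block averages agree, as in Drucker (2013).

## 3 Model and Preliminaries

An instance has a finite set of words $X$ with positive integer counts $\mathrm{cnt}(X)$, an explicit list $\mathcal T$ of candidate strings of length at least two, and a budget $1\le k\le|\mathcal T|$. Taking $\mathcal T$ to be all such substrings of the corpus gives the unrestricted problem.

An *occurrence* in $X$ is an interval $I$ of positions that spells a candidate $t(I)\in\mathcal T$. Using it saves $|I|-1$ symbols. A *packing* is a set of pairwise disjoint occurrences.

**Definition 3.1 (Utility).** For a vocabulary $S\subseteq\mathcal T$, let $U_X(S)$ be the maximum of $\sum_{I\in\mathcal P}(|I|-1)$ over packings $\mathcal P$ of $X$ that use only tokens in $S$. Set
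$$U(S)=\sum_X \mathrm{cnt}(X)\,U_X(S),\qquad \mathrm{OPT}=\max_{|S|\le k}U(S).$$

Thus $|X|-U_X(S)$ is the length of the best segmentation of $X$. An instance is *repeat-free* if all its words are.

### 3.1 A Linear Relaxation

We use a variable $y_t\in[0,1]$ for each candidate and a variable $x_I\ge0$ for each occurrence. The constraints are $\sum_t y_t\le k$ and, for each position $i$ of each word and each candidate $t$,
$$\sum_{I\ni i}x_I\le1,\tag{1}$$
$$\sum_{I\ni i:\ t(I)=t}x_I\le y_t.\tag{2}$$
Write $L_X(x)=\sum_{I\text{ in }X}(|I|-1)x_I$. The program maximizes $\sum_X\mathrm{cnt}(X)L_X(x)$. A vocabulary and its best packings give a feasible point, so the value of the program is at least $\mathrm{OPT}$.

### 3.2 Background on Label Cover

A Label Cover instance is a biregular bipartite graph $(A,B,E)$ with a map $\pi_e:[M]\to[C]$ on each edge. A labeling assigns $\ell_u\in[M]$ to each $u\in A$ and $c_b\in[C]$ to each $b\in B$. It satisfies $e=(u,b)$ if $\pi_e(\ell_u)=c_b$. The *value* of the instance is the largest fraction of edges that a labeling satisfies.

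**Theorem 3.2 (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).** For every $\delta>0$ there are $M,C$ for which it is NP-hard to distinguish value $1$ from value at most $\delta$.

## 4 Main Results and Techniques

Both of our guarantees concern the same algorithm.

> **Algorithm 1.** Compute an optimal solution $(x,y)$ of the linear program. Make $k$ independent draws, each returning token $t$ with probability $y_t/k$ and nothing with the remaining probability. Output the set $S$ of tokens drawn.

**Theorem 4.1.** Algorithm 1 runs in polynomial time, and on every instance
$$\mathbb E\,U(S)\ge\Big(\frac12-\frac1{2e^2}\Big)\mathrm{OPT}.$$

The guarantee improves when words contain no repeats.

**Theorem 4.2.** On repeat-free instances, Algorithm 1 satisfies
$$\mathbb E\,U(S)\ge\Big(\frac12-\frac1{4\sqrt k}\Big)\mathrm{OPT}.$$
Hence these instances admit a randomized polynomial-time $(\frac12-\varepsilon)$-approximation for every fixed $\varepsilon>0$.

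Our main theorem shows that little room remains in the first case and none in the second.

**Theorem 4.3.** For every $\varepsilon>0$, it is NP-hard to approximate $\mathrm{OPT}$ within

1. a factor $\frac12+\varepsilon$ on repeat-free instances;
2. a factor $\frac12-\frac1{4e^2}+\varepsilon$ on general instances.

Both statements hold for words whose length is bounded by a function of $\varepsilon$. With longer words, both hold over a binary alphabet. Randomized polynomial-time algorithms cannot achieve these ratios in expectation unless $\mathsf{RP}=\mathsf{NP}$.

### 4.1 Central Challenges and Techniques

**Challenge 1: Rounding with repeated tokens (Section 5).** One occurrence can block three disjoint occurrences of nearly its own length: one inside it and one at each end. A direct exchange argument therefore stalls at $1/3$. On average over the fractional solution, however, the blocking factor is only two. To use this average, we maintain a random packing whose marginals are proportional to $x$. We prove the exchange inequality for *all* weights on occurrences, and duality then restores proportional marginals after each draw.

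**Challenge 2: Writing a hard instance as text (Section 6).** A hard instance needs many unrelated tokens to compete for one stretch of text. But overlapping tokens share their characters, and a vocabulary could exploit the shared content to coordinate its choices. We split the identity of each token between its first and last characters. No other token of the same length contains both halves, and we prove that the shared content then acts only as public randomness.

## 5 Rounding the Linear Relaxation

Fix a word $X$ and a feasible point $(x,y)$. Let $S_j$ be the set produced by $j$ independent draws as in Algorithm 1.

**Definition 5.1 (Balanced vocabulary).** A random vocabulary $S$ is *$a$-balanced* if it can be coupled with a random packing $\mathcal P$ of $X$, using only tokens in $S$, such that $\Pr[I\in\mathcal P]=ax_I$ for every occurrence $I$.

An $a$-balanced vocabulary satisfies $\mathbb E\,U_X(S)\ge aL_X(x)$. For weights $w\ge0$ on the occurrences, let $U^w(S)$ be the largest $w$-weight of a packing that uses only tokens in $S$.

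**Lemma 5.2 (Duality).** If $a\ge0$ and $\mathbb E\,U^w(S)\ge a\langle w,x\rangle$ for all $w\ge0$, then $S$ is $a$-balanced.

This is the argument of Chekuri et al. (2014), which we recall in Appendix B.1.

**Proposition 5.3.** Let $a_0=0$ and $a_{j+1}=a_j+(1-2a_j)/k$. Then $S_j$ is $a_j$-balanced for $0\le j\le k$.

The proof, in Appendix A.1, inserts the profitable occurrences of each new token. The factor two arises because, of any two intersecting intervals, one contains the first position of the other.

In a repeat-free word, distinct occurrences belong to distinct tokens. A left-to-right scan then does better (Appendix A.2).

**Proposition 5.4.** If $X$ is repeat-free, then $\mathbb E\,U_X(S_k)\ge\big(\frac12-\frac1{4\sqrt k}\big)L_X(x)$.

## 6 Hardness of Tokenization: Hidden Tags and Competing Segmentations

### 6.1 Hiding Tags in Strings

Let $p$ be a prime and $D=\mathbb F_p^5$. For $\alpha,\beta\in D$, define
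$$\phi(\alpha,\beta)=\alpha^{(0)}+\beta^{(0)}+\sum_{i=1}^4\alpha^{(i)}\beta^{(i)}.$$
Our alphabet is $\Gamma=D\times D$. Fix a token length $R\ge2$. The *tag* of a string $(\alpha_1,\beta_1)\cdots(\alpha_R,\beta_R)$ is $\phi(\alpha_1,\beta_R)$. Each tag is carried by exactly $|\Gamma|^R/p$ strings.

For a cyclic string $Z$ of length $n\ge2R$, let $Z[i]$ be the window of length $R$ starting at position $i$. The tags of different windows depend on disjoint coordinates, so they can be prescribed arbitrarily. For $\mathbf v\in\mathbb F_p^n$, let $Z^{\mathbf v}$ be uniform among the cyclic strings whose $i$th window has tag $v_i$ for every $i$.

**Lemma 6.1 (Decoupling).** For all $R,n_{\max}$ and $\theta>0$, there is $p_0$ such that the following holds for primes $p\ge p_0$. Let $S\subseteq\Gamma^R$, and let $\mathrm{fr}(v)$ be the fraction of strings with tag $v$ that belong to $S$. There are functions $G_v:\Gamma^R\to[0,1]$ with two properties.

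1. The mean of $G_v$ is at most $\mathrm{fr}(v)+\theta$, and $G_v=0$ if $\mathrm{fr}(v)=0$.
2. For every $2R\le n\le n_{\max}$ and $\mathbf v\in\mathbb F_p^n$, the set $\{i:Z^{\mathbf v}[i]\in S\}$ is within total variation distance $\theta$ of the following random set: draw a *uniform* cyclic string $Z$, then include each $i$ independently with probability $G_{v_i}(Z[i])$.

In the second experiment the string is independent of the tags. The proof is in Appendix A.3.

### 6.2 The Reduction

Fix integers $q\ge2$ and $m\ge1$, and an error $\varepsilon\in(0,1)$. We choose the parameters in this order.

- Set $\eta=\varepsilon/(30q^2)$ and $\delta=\eta^4$. Take $M,C$ from Theorem 3.2.
- Set $\mu_0=\lceil qM/\varepsilon\rceil$. Choose an integer $Q$ with $2qM\sqrt{2C/Q}\le\varepsilon/3$.
- Set $R=\mu_0(2C)^Q$, $n_{\max}=2qR$, and $\theta=\varepsilon/(3M)$. Take $p_0$ from Lemma 6.1.

Given a Label Cover instance, let $p$ be the least prime above $\max\{p_0,|A|M,n_{\max}^2/\varepsilon\}$. Identify $A\times[M]$ with a subset of $\mathbb F_p\setminus\{0\}$. The candidates are the strings in $\Gamma^R$ whose tags lie in $A\times[M]$. The budget is $k=|A|\,|\Gamma|^R/p$.

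The corpus is the distribution of the following random word.

1. Draw $j$ uniformly from $\{0,\dots,Q-1\}$. Set $\mu=\mu_0(2C)^j$ and $n=q(R+\mu)$. For a *slot* $s$ and a *height* $h\in\{0,\dots,C-1\}$, define the block
$$W(s,h)=s(R+\mu)+2\mu h+\{0,\dots,\mu-1\}.$$
2. Draw a uniform $b\in B$ and a uniform bijection $\tau:[C]\to\{0,\dots,C-1\}$.
3. For each *cell* $(s,c)\in\{0,\dots,q-1\}\times[C]$, draw an independent uniform edge $e=(u,b)$ at $b$. Each $\ell\in\pi_e^{-1}(c)$ picks an independent uniform position in $W(s,\tau(c))$ and gives it the tag $(u,\ell)$. If several labels pick one position, the smallest wins. All other positions in $\{0,\dots,n-1\}$ get tag $0$.
4. Draw $Z^{\mathbf v}$ for these tags, and output the word formed by writing it $m$ times.

The word has bounded length. It is generated by a bounded number of uniform choices from sets of polynomial size, and these sizes take boundedly many values. We can therefore list all words and candidates in polynomial time and scale the probabilities to polynomially bounded integer counts.

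The word has $mq$ slots, and candidates can start only inside their blocks. Since $2C\mu\le R$, two occurrences starting in the same slot overlap. For adjacent slots with heights $h$ and $h'$, in that order, the starting positions differ by
$$R+\mu+2\mu(h'-h)+\Delta,\qquad |\Delta|<\mu.$$
This difference is positive, and it is at least $R$ exactly when $h'\ge h$. Hence a packing obeys the following rule.

> **Chain rule.** Each slot is used at most once, and the height does not decrease between adjacent used slots.

Normalize the utility as $\mathrm{val}(S)=\mathbb E\,U_X(S)/((R-1)mq)\in[0,1]$. We compare it with a model that involves no strings.

**Definition 6.2 (Poisson model).** For $\rho\in[0,\infty)^q$, let $H_0,\dots,H_{q-1}$ be independent Poisson processes on $[0,1)$ with rates $\rho_0,\dots,\rho_{q-1}$. Extend them by $H_{s+q}=H_s$. A *chain* selects heights from $H_0,\dots,H_{mq-1}$ subject to the chain rule. Let $\Psi(\rho)$ be the expected size of a largest chain, divided by $mq$.

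Call a random vector $\rho$ *admissible* if it is a mixture of vectors with i.i.d. coordinates and $\mathbb E\rho_0\le1+\varepsilon$.

**Proposition 6.3.**

1. If the Label Cover value is $1$, some vocabulary of size $k$ has $\mathrm{val}(S)\ge1-\varepsilon-1/(mq)$.
2. If the value is at most $\delta$, then for every vocabulary of size at most $k$ there is an admissible $\rho$ with $\mathrm{val}(S)\le\mathbb E\Psi(\rho)+\varepsilon$.

*Proof idea.* Each label $c$ of $b$ offers its own segmentation of the word. A satisfying labeling buys all the tokens of one segmentation. Without a good labeling, a vocabulary obtains only isolated tokens from many segmentations, at heights in random order. The full proof is in Appendix A.4.

It remains to evaluate the Poisson model, which we do in Appendix A.5.

**Lemma 6.4.** Let $\rho$ be admissible.

1. If $m=1$, then $\mathbb E\Psi(\rho)\le(1+\frac1q)\frac{1+\varepsilon}{2+\varepsilon}$.
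2. If $q=2$, then $\mathbb E\Psi(\rho)\le\frac12-\frac1{4e^2}+\varepsilon+\frac1{2m}$.

### 6.3 Putting It All Together

**Proof of Theorem 4.1.** The linear program has polynomial size. The recursion in Proposition 5.3 gives
$$a_k=\tfrac12\big(1-(1-2/k)^k\big)\ge\tfrac12(1-e^{-2}).$$
Now sum the inequality $\mathbb E\,U_X(S_k)\ge a_kL_X(x)$ over the corpus. ∎

**Proof of Theorem 4.2.** Sum Proposition 5.4 over the corpus. To obtain the ratio $\frac12-\varepsilon$, enumerate all vocabularies when $k\le1/(16\varepsilon^2)$, and run Algorithm 1 otherwise. ∎

**Proof of Theorem 4.3.** For part 2, apply Proposition 6.3 and Lemma 6.4 with $q=2$, large $m$, and small $\varepsilon$.

For part 1, take $m=1$, large $q$, and small $\varepsilon$. Given the tags, the first components $\alpha_i$ of the letters are independent and uniform. Two letters therefore coincide with probability at most $n_{\max}^2/p^5\le\varepsilon$. Delete the words in which this happens. The instance becomes repeat-free, and each normalized utility falls by at most $\varepsilon$.

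For a binary alphabet, give the letters distinct binary names $z_1\cdots z_d$ of a common length, and encode each as $110\,z_10\,z_20\cdots z_d0$. The pattern $11$ appears only at the start of an encoded letter. Encoded candidates therefore occur exactly where the original candidates did. All candidates have the same length, so all utilities are multiplied by the same factor.

Finally, suppose a randomized algorithm beats one of these gaps by a constant in expectation. On satisfiable instances, it then exceeds the soundness bound with constant probability. Since $U(S)$ is computable in polynomial time, this puts an NP-hard problem in $\mathsf{RP}$. ∎

## 7 Discussion

Maximum coverage accounts for the utility lost when tokens are redundant. Tokenization also loses utility when tokens from different good segmentations fail to fit together. This second loss lowers the threshold from $1-1/e$ to exactly $1/2$ on repeat-free words. Repetition lowers it further, because the same mismatch can recur along a word.

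**Limitations and Extensions.** We do not determine the general threshold exactly: it lies between $0.4323$ and $0.4662$. The algorithm applies when every substring is a candidate, but the hardness proof needs the candidate list, and the unrestricted problem may admit a better ratio. Our results also assume optimal segmentation. They do not cover encoders that use longest matches or a fixed sequence of merges.

## A Missing Proofs

### A.1 Proof of Proposition 5.3

The empty packing proves the case $j=0$. Suppose $\mathcal P$ witnesses that $S_j$ is $a_j$-balanced, and take the next draw independently of $(S_j,\mathcal P)$. Fix weights $w\ge0$. Write $I\sim J$ if the two occurrences intersect, allowing $I=J$. Define the gain
$$g_I=\Big(w_I-\sum_{J\in\mathcal P:\,J\sim I}w_J\Big)_+\ \ge\ w_I-\sum_{J\in\mathcal P:\,J\sim I}\min\{w_I,w_J\}.$$

Suppose the next draw is $t$. By (2), the vector $(x_I/y_t)_{t(I)=t}$ puts total mass at most one on each position. Incidence matrices of intervals are totally unimodular, so this vector is a convex combination of packings made of occurrences of $t$. One of these packings has total gain at least $\sum_{t(I)=t}x_Ig_I/y_t$.

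Insert its members of positive gain into $\mathcal P$, and delete the members of $\mathcal P$ that they meet. The weight grows by at least the total gain. Averaging over the draw and over $\mathcal P$ gives
$$\mathbb E\,U^w(S_{j+1})\ge a_j\langle w,x\rangle+\frac1k\Big(\langle w,x\rangle-a_j\sum_{(I,J):\,I\sim J}x_Ix_J\min\{w_I,w_J\}\Big),$$
where the sum runs over ordered pairs.

If $I\sim J$, then $J$ contains the first position of $I$, or $I$ contains the first position of $J$. By symmetry and (1), the sum is at most
$$2\sum_Ix_Iw_I\sum_{J\ni\min I}x_J\le2\langle w,x\rangle.$$
Thus $\mathbb E\,U^w(S_{j+1})\ge a_{j+1}\langle w,x\rangle$ for every $w\ge0$. Lemma 5.2 completes the induction. ∎

### A.2 Proof of Proposition 5.4

First make $N\sim\mathrm{Poisson}(k)$ draws. Tokens then belong to $S_N$ independently, with probabilities $1-e^{-y_t}$. We show that $S_N$ is $\frac12$-balanced.

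Process the occurrences in order of their first positions, breaking ties arbitrarily. Suppose each $J$ before $I$ has been accepted with probability $x_J/2$. An earlier occurrence meets $I$ only if it contains the first position of $I$. By (1), the occurrence $I$ is unblocked with probability at least $(1+x_I)/2$.

This event depends only on earlier tokens and coins. Since $X$ is repeat-free, it is independent of the event $t(I)\in S_N$. By (2), the latter has probability at least $1-e^{-x_I}\ge x_I/(1+x_I)$. So $I$ is both unblocked and available with probability at least $x_I/2$. In that case, accept it using an independent coin chosen to make its acceptance probability exactly $x_I/2$. This proves
$$\mathbb E\,U_X(S_N)\ge L_X(x)/2.$$

Now let $u_j=\mathbb E\,U_X(S_j)$. For $j\le k$, monotonicity gives $u_j\le u_k$. For $j>k$, assign each occurrence in a best packing to one draw that produced its token. Keeping a uniform subset of $k$ draws retains a $k/j$ fraction of the utility in expectation, so $u_j\le(j/k)u_k$.

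Since $\mathbb E(N-k)_+=\frac12\mathbb E|N-k|\le\sqrt k/2$, we obtain
$$\tfrac12L_X(x)\le\mathbb E\,u_N\le\Big(1+\frac1{2\sqrt k}\Big)u_k.$$
The proposition follows. ∎

### A.3 Proof of Lemma 6.1

For $F:D^2\to\mathbb R$, define the cut norm
$$\|F\|_\square=\sup_{f_1,f_2:D\to[0,1]}\big|\mathbb E_{\alpha,\beta}\,F(\alpha,\beta)f_1(\alpha)f_2(\beta)\big|,$$
where $\alpha,\beta$ are independent and uniform. Let $\nu_v=p\cdot\mathbf 1\{\phi=v\}$, which has mean one.

**The weights $\nu_v$ are pseudorandom.** Put $\chi(z)=e^{2\pi\mathrm iz/p}$. Then $\nu_v-1=\sum_{z\ne0}\chi(z(\phi-v))$. For $z\ne0$, the matrix $(\chi(z\langle\alpha',\beta'\rangle))_{\alpha',\beta'\in\mathbb F_p^4}$ has orthogonal rows and operator norm $p^2$.

After averaging over $\alpha^{(0)}$ and $\beta^{(0)}$, each term pairs this matrix with two vectors of Euclidean norm at most $p^2$. It therefore contributes at most $p^6/p^8$ to the cut norm. Hence $\|\nu_v-1\|_\square\le1/p$.

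**Constructing $G_v$.** Set $\kappa=\theta/(n_{\max}2^{n_{\max}+1})$. Take $p_0\ge\max\{1/\kappa,1/\kappa'\}$, with $\kappa'$ from Theorem B.1. Write a window as $(\alpha,\beta,\xi)$, where $\alpha,\beta$ are the two coordinates that determine its tag and $\xi$ is everything else.

For each $v$ and $\xi$, Theorem B.1 provides $G_v(\cdot,\cdot,\xi):D^2\to[0,1]$ with
$$\big\|\nu_v\,\mathbf 1_S(\cdot,\cdot,\xi)-G_v(\cdot,\cdot,\xi)\big\|_\square\le\kappa.$$
If $\mathrm{fr}(v)=0$, choose $G_v=0$. Testing against constant functions and averaging over $\xi$ proves the first property.

**Comparing the experiments.** Fix $O\subseteq\mathbb Z_n$. Relative to a uniform string $Z$, the density of $Z^{\mathbf v}$ is $\prod_i\nu_{v_i}(\alpha_i,\beta_{i+R-1})$. The two experiments therefore output $O$ with probabilities $\mathbb E\prod_iF_i$ and $\mathbb E\prod_i\widetilde F_i$, where
$$(F_i,\widetilde F_i)=\begin{cases}\big(\nu_{v_i}\mathbf 1_S,\ G_{v_i}\big)&i\in O,\\ \big(\nu_{v_i}(1-\mathbf 1_S),\ 1-G_{v_i}\big)&i\notin O,\end{cases}$$
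and both functions are evaluated on $Z[i]$.

Replace the factors one at a time. When replacing factor $i$, fix every coordinate except $\alpha_i$ and $\beta_{i+R-1}$. Because $n\ge2R$, no other window contains both positions $i$ and $i+R-1$. Moreover, the weights $\nu_{v_j}$ for $j\ne i$ depend on neither free coordinate. The product of the other factors thus has the form
$$f_1(\alpha_i)\,f_2(\beta_{i+R-1})\prod_{j\ne i\text{ not yet replaced}}\nu_{v_j},$$
with $f_1,f_2$ taking values in $[0,1]$.

The last product has mean one, and $\|F_i-\widetilde F_i\|_\square\le\kappa+1/p\le2\kappa$. Each replacement therefore changes the expectation by at most $2\kappa$. Summing over the $n$ replacements and the $2^n$ sets $O$ bounds the total variation distance by $\theta$. ∎

### A.4 Proof of Proposition 6.3

**Completeness.** Fix a labeling that satisfies every edge. Let $S$ contain all strings with tag $(u,\ell_u)$ for some $u\in A$, so that $|S|=k$.

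In each cell $(s,c_b)$, the sampled edge $e=(u,b)$ satisfies $\pi_e(\ell_u)=c_b$. The label $\ell_u$ thus picks a position, and it loses that position with probability at most $M/\mu$. With probability at least $1-\varepsilon$, it keeps its position in all $q$ slots. The resulting windows have equal heights and are disjoint. Those in the first $mq-1$ slots fit inside the word, which proves part 1.

**Soundness.** Fix $S$ with $|S|\le k$, and take $G_v$ from Lemma 6.1. Since $\sum_v\mathrm{fr}(v)\le|A|$,
$$\frac1{|A|}\sum_{u,\ell}\mathbb E\,G_{(u,\ell)}\le1+M\theta=1+\varepsilon/3.\tag{3}$$

*Step 1: Make the string independent of the tags.* At a cost of $\theta\le\varepsilon/3$, we pass to the second experiment of Lemma 6.1. Call a cell *on* if a position in its block is included. Positions with tag $0$ are never included. The largest packing is therefore bounded by the largest selection of on cells, extended periodically, that obeys the chain rule.

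Define the block averages
$$Y_{s,h}(v)=\frac1\mu\sum_{i\in W(s,h)}G_v(Z[i]).$$
Given $(\mu,Z,b,\tau)$, the cells are independent. By a union bound, cell $(s,c)$ is on with probability at most
$$P'_s(c)=\mathbb E_{e=(u,b)}\min\Big\{1,\sum_{\ell\in\pi_e^{-1}(c)}Y_{s,\tau(c)}(u,\ell)\Big\},$$
where $e$ is a uniform edge at $b$. Define $P_s(c)$ by the same formula with $Y_{s,0}$ in place of $Y_{s,\tau(c)}$.

*Step 2: Remove the dependence on height.* Fix a tag $v$. For $d\le R$, let $\omega(d)\in[0,1]$ be the second moment of the average of $G_v$ over $d$ consecutive windows of a uniform string. It depends neither on the starting position nor on $n\ge2R$.

Consider the $2C$ consecutive intervals of length $\mu$ that begin with $W(s,0)$. They include all blocks of slot $s$. Let $Y^{(1)},\dots,Y^{(2C)}$ be the averages of $G_v(Z[i])$ over these intervals, and let $\bar Y$ be their mean. For fixed $\mu$,
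$$\mathbb E\sum_i(Y^{(i)}-\bar Y)^2=2C\big(\omega(\mu)-\omega(2C\mu)\big).$$
The right side telescopes over the $Q$ scales, so its average is at most $2C/Q$. By Cauchy–Schwarz,
$$\mathbb E\max_h|Y_{s,h}(v)-Y_{s,0}(v)|\le2\sqrt{2C/Q}.$$
The sets $\pi_e^{-1}(c)$ partition $[M]$, and hence
$$\mathbb E\sum_{s,c}|P'_s(c)-P_s(c)|\le2qM\sqrt{2C/Q}\le\varepsilon/3.\tag{4}$$

*Step 3: No single cell is likely to be on.* Fix $(\mu,Z)$ and a slot $s$. Call $u$ *light* if $\sum_\ell Y_{s,0}(u,\ell)\le\delta^{-1/2}$. Label each light $u$ at random, giving it label $\ell$ with probability at least $\sqrt\delta\,Y_{s,0}(u,\ell)$. Label the other vertices of $A$ arbitrarily. Label each $b$ with a maximizer of its vector $P_s$.

No labeling satisfies more than a $\delta$ fraction of the edges. By biregularity,
$$\mathbb E_b\max_cP_s(c)\le\sqrt\delta+\Pr_u[u\text{ is not light}].$$
Averaging over $(\mu,Z)$ and applying Markov's inequality with (3) gives
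$$\mathbb E\max_cP_s(c)\le3\sqrt\delta=3\eta^2.$$
Call slot $s$ *heavy* if $\max_cP_s(c)>\eta$. Some slot is heavy with probability at most $3q\eta$.

*Step 4: Pass to Poisson points.* Set $\lambda_s(c)=P_s(c)/(1-\eta)$ if slot $s$ is not heavy, and $\lambda_s(c)=0$ otherwise. Let $\rho_s=\sum_c\lambda_s(c)$. By (3),
$$\mathbb E\rho_s\le\frac{1+\varepsilon/3}{1-\eta}\le1+\varepsilon.$$
Given $(\mu,b)$, every $\rho_s$ is the same function of the letters in $[s(R+\mu),(s+1)(R+\mu))$. These ranges are disjoint, so the $\rho_s$ are conditionally i.i.d. Thus $\rho$ is admissible.

Given $(\mu,Z,b,\tau)$, place an independent $\mathrm{Poisson}(\lambda_s(c))$ number of points in each cell. In a slot that is not heavy, $1-e^{-\lambda_s(c)}\ge P_s(c)$. We can therefore couple the cells one by one so that every on cell contains a point, except on a failure event. By (4) and Step 3, that event has probability at most $\varepsilon/3+3q\eta$.

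Since $\lambda_s(c)\le2\eta$, the probability that two of the points share a label $c$ is at most
$$\frac12\,\mathbb E\sum_c\Big(\sum_s\lambda_s(c)\Big)^2\le q\eta\sum_s\mathbb E\rho_s\le2q^2\eta.$$

The rates do not depend on $\tau$, so $\tau$ is independent of the rates and the point counts. When the points have distinct labels, their heights are therefore in uniformly random order. This is also their order in Definition 6.2, given the number of points in each slot. The largest chain depends only on that order. Collecting the errors,
$$\mathrm{val}(S)\le\mathbb E\Psi(\rho)+\frac{2\varepsilon}3+3q\eta+2q^2\eta\le\mathbb E\Psi(\rho)+\varepsilon.\qquad∎$$

### A.5 Proof of Lemma 6.4

**Part 1 ($m=1$).** Condition on all processes except $H_s$. Slot $s$ can enlarge the largest chain by at most one. It does so exactly when $H_s$ meets a set $F\subseteq[0,1)$ determined by the other slots. This has probability $1-e^{-\rho_s|F|}$, so $\Psi$ is concave in each coordinate separately. For i.i.d. coordinates with mean $z$, applying Jensen's inequality one coordinate at a time gives $\mathbb E\Psi(\rho)\le\Psi(z,\dots,z)$.

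Map height $h$ in slot $s$ to the interval $[s+h,s+h+1)$. Chains become families of disjoint unit intervals. At constant rate $z$, the available left endpoints form a Poisson process on $[0,q)$. A largest family is found by scanning from the left and accepting every interval that fits.

Let $N$ be the number of accepted intervals, and let $T_0$ be the length of the part of $[0,q)$ that they leave uncovered. Acceptances occur at rate $z$ whenever the scan is uncovered, so $\mathbb EN=z\,\mathbb ET_0$. Also $N+T_0\le q+1$. Therefore
$$\Psi(z,\dots,z)\le\Big(1+\frac1q\Big)\frac z{1+z}.$$
The right side is increasing and concave in $z$. Averaging over the mixture proves part 1.

**Part 2 ($q=2$).** Fix $\rho$. List the points of $H_0$ and $H_1$ by increasing height, and record which process each came from. This gives a binary string of length $N\sim\mathrm{Poisson}(\rho_0+\rho_1)$. Given $N$, its bits are i.i.d., with probabilities $\sigma$ and $\bar\sigma=1-\sigma$, say. Let $r$ be its number of runs. If $N=0$, every chain is empty, so assume $N\ge1$.

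*Bounding chains by runs.* Consecutive used slots give an alternating subsequence of the binary string. If $r$ is odd, every group of $r+1$ consecutive slots therefore contains an unused slot.

If $r$ is even, an alternating subsequence of length $r$ must start with the first bit of the string. Every group of $r$ consecutive slots that starts at the other parity then contains an unused slot.

In either case we can form $\lfloor(2m-1)/g\rfloor\ge2m/g-1$ disjoint such groups, where $g=2\lceil r/2\rceil$. The fraction of used slots is thus at most $d(r)+1/(2m)$, where
$$d(r)=1-\frac1{2\lceil r/2\rceil}.$$

*Averaging over the bits.* We claim that
$$\mathbb E[d(r)\mid N]\le\frac12+\frac{(N-2)_+}{16}.\tag{5}$$
For $N\le2$ this is immediate. For $N\le6$, we have $d(r)=\frac12+\frac14\mathbf 1\{r\ge3\}+\frac1{12}\mathbf 1\{r\ge5\}$. Moreover,
$$\Pr[r\le2\mid N]=\sum_{i=0}^{N-1}\sigma^i\bar\sigma^{N-1-i}\ge N2^{1-N},$$
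because the sum is the average of the convex function $Nz^{N-1}$ between $\sigma$ and $\bar\sigma$.

The strings with at least five runs form one complementary pair when $N=5$ and six pairs when $N=6$. Each such string has at least two bits of each kind, so each pair has probability at most $\sigma^2\bar\sigma^2\le1/16$. For $N=3,4,5,6$, the left side of (5) is therefore at most $\frac9{16},\frac58,\frac{65}{96},\frac{47}{64}$, respectively. Each of these satisfies (5).

For $N\ge7$, use $d(r)\le r/(r+1)$ and $\mathbb E[r\mid N]\le(N+1)/2$. Jensen's inequality gives the bound $(N+1)/(N+3)\le(N+6)/16$, which proves (5).

*Averaging over the rates.* Taking the Poisson expectation of (5), with value zero at $N=0$, gives $\Psi(\rho)\le K(\rho_0+\rho_1)+1/(2m)$, where
$$K(z)=\frac{1-e^{-z}}2+\frac{z-2+(z+2)e^{-z}}{16},\qquad K'(z)=\frac{1+(7-z)e^{-z}}{16}.$$
The function $(7-z)e^{-z}$ decreases on $[0,7]$ and is negative afterwards. Hence $K'(z)\ge K'(2)$ for $z\le2$, and $K'(z)\le K'(2)$ for $z\ge2$. It follows that $K$ lies below its tangent at $2$. Since $0<K'(2)<\frac12$ and $\mathbb E(\rho_0+\rho_1)\le2+2\varepsilon$,
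$$\mathbb EK(\rho_0+\rho_1)\le K(2)+\varepsilon=\frac12-\frac1{4e^2}+\varepsilon.\qquad∎$$

## B Results from Previous Work

We include the short proofs of two known tools, in the forms used above.

### B.1 Contention Resolution Duality

**Proof of Lemma 5.2.** Let $\mathcal M$ be the set of marginal vectors of random packings that are coupled with $S$ and use only its tokens. It is compact and convex. It is also closed downward in the nonnegative orthant, because occurrences may be discarded at random.

If $ax\notin\mathcal M$, some $w$ satisfies $a\langle w,x\rangle>\max_{z\in\mathcal M}\langle w,z\rangle$. Replacing $w$ by its positive part cannot decrease the left side, and it leaves the right side unchanged. For $w\ge0$, the right side equals $\mathbb E\,U^w(S)$. This contradicts the hypothesis. ∎

### B.2 The Dense Model Theorem

**Theorem B.1 (Green and Tao, 2008; Reingold et al., 2008; Gowers, 2010).** For every $\kappa>0$ there is $\kappa'>0$ with the following property. Let $D$ be a finite set, and let $\nu:D^2\to[0,\infty)$ have mean one and satisfy $\|\nu-1\|_\square\le\kappa'$. For every $F$ with $0\le F\le\nu$, there is $G:D^2\to[0,1]$ with $\|F-G\|_\square\le\kappa$.

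**Proof.** Let $\mathcal H$ be the convex hull of the functions $\pm f_1(\alpha)f_2(\beta)$ with $f_1,f_2:D\to[0,1]$. Its members take values in $[-1,1]$, and it is closed under multiplication. By the minimax theorem,
$$\min_G\|F-G\|_\square=\max_{h\in\mathcal H}\big(\mathbb E[Fh]-\mathbb E[h_+]\big)\le\max_{h\in\mathcal H}\mathbb E[(\nu-1)h_+].$$
Choose a polynomial that approximates $z\mapsto z_+$ within $\kappa/4$ on $[-1,1]$. Let $C_\kappa\ge1$ bound the sum of the absolute values of its coefficients. Every power of $h$ lies in $\mathcal H$, and $\mathbb E|\nu-1|\le2$. The right side is therefore at most $\kappa/2+C_\kappa\kappa'$. Taking $\kappa'=\kappa/(2C_\kappa)$ finishes the proof. ∎
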